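# Recovering a distribution from the KL divergence of max-of-n

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a probability distribution is constrained by the Kullback–Leibler divergences from it to the maximum of $n$ i.i.d. samples. We show that these numbers determine the distribution up to a strictly increasing transformation: they reveal the mass and percentile of every atom. The values for $n$ in a set $A$ suffice if and only if $\sum_{n\in A}\frac1n=\infty$. Away from the bottom of the distribution, the first $N$ values determine the atoms at resolution $O\left(\frac{\log N}{N}\right)$, which is optimal up to the logarithm. For distributions on at most $k$ points, $2k-1$ values suffice. With the divergence taken in the opposite direction, recovery fails even for distributions on six points.

## 1 Introduction

Best-of-$n$ sampling draws $n$ responses from a language model and keeps the one that a reward model prefers. If distinct responses have distinct scores, we may identify each response with its score. The procedure then turns a distribution $P$ over $\mathbb R$ into the distribution $P_{(n)}$ of the maximum of $n$ i.i.d. samples. Write

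$$D_n(P)=D_{\mathrm{KL}}\left(P_{(n)}\parallel P\right)=\log n-\frac{n-1}{n}-\varepsilon_n(P).$$

Hilton [2023] observes that $D_n(P)$ is unchanged by strictly increasing transformations of the score. This explains why all continuous distributions have the same KL divergences, with $\varepsilon_n=0$ (see also Ebrahimi et al. [2004]). We ask the converse question: *if two distributions have the same KL divergences, must one be a strictly increasing transformation of the other?*

Earlier work on $\varepsilon_n$ concerns its size. Hilton [2023] bounds it in terms of the largest atom. Beirami et al. [2025] bound it above using the collision probability, and below using the mass of the highest-scoring atom. Mroueh [2024] derives its nonnegativity from the data processing inequality. These results relate the KL divergence to a few statistics of $P$. We show that it determines every statistic that monotonic invariance allows.

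- In Section 2, we describe distributions up to monotonic transformation by their *percentile intervals*. We also give a counterexample to the corresponding question for $D_{\mathrm{KL}}(P\parallel P_{(n)})$.
- In Section 3, we give our main result: the values $D_n(P)$ for $n\in A$ always determine the percentile intervals if and only if $\sum_{n\in A}\frac1n=\infty$.
- In Section 4, we find what can be recovered from $D_1(P),\dots,D_N(P)$, up to a factor of $\log N$.
- In Section 5, we show that $\Theta(k)$ values are necessary and sufficient for distributions on $k$ points. We also identify exactly what survives averaging over a finite set of prompts.

The closest results we know concern other functionals of the maximum. Expected maxima determine an integrable distribution [Hoeffding, 1953], and Hill and Spruill [1994] use Müntz's theorem to show that any set of sample sizes with divergent reciprocal sum is enough. Baratpour et al. [2007] use the same method for the entropies of order statistics of a continuous distribution. In those problems, the data are directly the moments of an unknown function. Here $n$ also appears inside a logarithm, and the unknown is a family of disjoint intervals. Our main tasks are to find a moment problem hidden in $\varepsilon_n$, and to solve an infinite nonlinear system to prove necessity.

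## 2 Percentile intervals

**Definition.** Let $P$ be a probability distribution over $\mathbb R$ with cumulative distribution function $F$. The *percentile interval* of an atom $a$ is the open interval $(F(a-),F(a))$. We write $\mathcal I(P)$ for the set of these intervals, and call $P$ and $Q$ *equivalent* if $\mathcal I(P)=\mathcal I(Q)$.

Equivalence holds exactly when $Q$ is the image of $P$ under a strictly increasing function defined $P$-almost everywhere. Such a function clearly preserves percentile intervals. Conversely, let $q_P$ be the quantile function of $P$, and discard the countably many endpoints of the intervals. Then $q_P(u)=q_P(v)$ for $u<v$ exactly when $u$ and $v$ lie in the same interval. So if $\mathcal I(P)=\mathcal I(Q)$, the map $q_P(u)\mapsto q_Q(u)$ is well defined and strictly increasing, and it sends $P$ to $Q$.

The distributions $P_{(n)}$ and $P$ are the images under $q_P$ of the densities $nu^{n-1}$ and $1$ on $(0,1)$. The KL divergence between these densities is $\log n-\frac{n-1}n$. Applying $q_P$ replaces the likelihood ratio by its average on each percentile interval, and so

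$$\varepsilon_n(P)=\sum_{(x,y)\in\mathcal I(P)}e_n(x,y), \tag{1}$$

where for real $s\ge1$ we define

$$e_s(x,y)=\int_x^y su^{s-1}\log\left(su^{s-1}\right)\mathrm du-(y^s-x^s)\log\frac{y^s-x^s}{y-x}\ \ge 0 .$$

Put $\ell=\log(y/x)$ and $\varphi(z)=(1-e^{-z})/z$. Evaluating the integral gives

$$e_s(x,y)=\begin{cases}(y^s-x^s)\left(\log\dfrac{\varphi(\ell)}{\varphi(s\ell)}-1+\dfrac1s\right)+(s-1)\ell x^s&\text{if }x>0,\\[2ex] y^s\left(\log s-1+\dfrac1s\right)&\text{if }x=0.\end{cases} \tag{2}$$

In particular, $e_s(\lambda x,\lambda y)=\lambda^se_s(x,y)$.

The divergence in the opposite direction has the same monotonic invariance, but it loses more information.

**Proposition 1.** *Let $P$ and $Q$ have probabilities, in increasing order of score,*

$$\tfrac1{150}(36,4,20,30,45,15)\qquad\text{and}\qquad\tfrac1{150}(36,18,27,9,10,50).$$

*Then $D_{\mathrm{KL}}(P\parallel P_{(n)})=D_{\mathrm{KL}}(Q\parallel Q_{(n)})$ for every $n$.*

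*Proof.* For each percentile interval put $p=y-x$ and $r=x/y$. Splitting $\int_0^1\log u\,\mathrm du=-1$ over the intervals gives $\sum p\log y=\sum p\,\frac{r\log r}{1-r}$. Hence

$$D_{\mathrm{KL}}\left(P\parallel P_{(n)}\right)=\sum p\left(\log\frac{1-r}{1-r^n}-(n-1)\frac{r\log r}{1-r}\right).$$

This depends only on the total mass carried by each ratio $r$. For both distributions, the ratios $0,\frac23,\frac9{10}$ carry masses $\frac{36}{150},\frac{95}{150},\frac{19}{150}$. □

## 3 The general case

**Theorem 1.** *Let $A$ be a set of positive integers.*

*(a) If $\sum_{n\in A}\frac1n=\infty$, then any two distributions over $\mathbb R$ with $D_n(P)=D_n(Q)$ for all $n\in A$ are equivalent.*

*(b) If $\sum_{n\in A}\frac1n<\infty$, then there are inequivalent distributions over $\mathbb N$ with $D_n(P)=D_n(Q)$ for all $n\in A$.*

The key to part (a) is that $\varepsilon_n(P)/n$ is the moment sequence of a signed measure whose point masses record the percentile intervals. For $0\le x<y\le1$, define

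$$g_{x,y}(u)=\begin{cases}\log\dfrac{y-x}{u\log(y/u)}-1-\gamma&\text{if }x<u<y,\\[2ex] \dfrac1{\lfloor t\rfloor}+\log\left(1-\dfrac1t\right)&\text{if }0<u<x,\text{ where }t=\dfrac{\log(y/u)}{\log(y/x)},\end{cases}$$

and $g_{x,y}=0$ elsewhere. Here $\gamma$ is Euler's constant. Let

$$\mu_{x,y}=x\log(y/x)\,\delta_x+g_{x,y}(u)\,\mathrm du,$$

where the point mass is zero if $x=0$.

**Proposition 2.** *For $s\ge1$,*

$$e_s(x,y)=s\int u^{s-1}\,\mathrm d\mu_{x,y}(u).$$

*Moreover, writing $p=y-x$ and $H(v)=\log(1+v^{-2})$,*

$$|g_{x,y}(u)|\le2H\left(\frac{u-x}p\right)+2H\left(\frac{u-y}p\right), \tag{3}$$

*and $\mu_{x,y}$ has total variation at most $27p$.*

*Proof.* We use the Laplace transform $\int_0^\infty e^{-zt}(-\log t-\gamma)\,\mathrm dt=\frac{\log z}z$. When $x=0$, the identity follows from this and (2) by substituting $u=ye^{-t}$.

Suppose that $x>0$. Let $G(t)=\sum_{1\le m\le t}\frac1m-\log t-\gamma$ for $t>0$, and $G(t)=0$ otherwise. Its Laplace transform is

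$$\frac1z\left(\sum_{m\ge1}\frac{e^{-mz}}m+\log z\right)=-\frac{\log\varphi(z)}z.$$

Hence $\kappa(t)=G(t)-G(t-1)$ has Laplace transform $-\varphi(z)\log\varphi(z)$. Substituting $u=ye^{-\ell t}$ gives

$$\int_0^yu^{s-1}\kappa\left(\frac{\log(y/u)}\ell\right)\mathrm du=-\frac{y^s-x^s}s\log\varphi(s\ell).$$

By (2), the remaining terms of $e_s(x,y)/s$ are

$$\ell x^s+\int_x^yu^{s-1}\left(\log\varphi(\ell)-1+\log\frac yu\right)\mathrm du.$$

Now $\kappa(t)=-\log t-\gamma$ for $0<t<1$, and $\kappa(t)=\frac1{\lfloor t\rfloor}+\log(1-\frac1t)$ for $t>1$. Since $y\ell\varphi(\ell)=y-x$, adding the last two displays gives the identity.

To prove (3), first take $x<u<y$. Then

$$\frac{(u-x)(y-u)}p\le\frac{u(y-u)}y\le u\log\frac yu\le p,$$

so $|g_{x,y}(u)|\le1+\gamma+\log\frac p{u-x}+\log\frac p{y-u}$. This implies (3), because $H(v)\ge\max(\log2,-2\log|v|)$ for $|v|\le1$.

Next take $0<u<x$, and put $\sigma=t-1=\frac{\log(x/u)}{\log(y/x)}\ge\frac{x-u}p$. Both $\frac1{\lfloor t\rfloor}$ and $-\log(1-\frac1t)$ lie in $[\frac1t,\frac1\sigma]$, so $|g_{x,y}(u)|\le\sigma^{-2}$. We also have $|g_{x,y}(u)|\le\max(1,\log(1+\frac1\sigma))$. Using the first bound for $\sigma\ge1$ and the second for $\sigma<1$ gives $|g_{x,y}(u)|\le2H(\sigma)$, and (3) follows.

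Finally, $\int_{\mathbb R}H=2\pi$ and $x\log(y/x)\le p$, so the total variation is at most $(1+8\pi)p<27p$. □

Since the percentile intervals have total length at most $1$, the series

$$\mu_P=\sum_{(x,y)\in\mathcal I(P)}\mu_{x,y}$$

converges in total variation. By (1),

$$\frac{\varepsilon_n(P)}n=\int u^{n-1}\,\mathrm d\mu_P(u). \tag{4}$$

*Proof of Theorem 1(a).* We may add $1$ to $A$, since $D_1$ is always zero. By Müntz's theorem, the functions $u^{n-1}$ for $n\in A$ then span a dense subspace of $C[0,1]$ [Borwein and Erdélyi, 1995, Chapter 4]. Hence (4) gives $\mu_P=\mu_Q$.

The measure $\mu_P$ has a point mass of size $x\log(y/x)$ at $x$ for each $(x,y)\in\mathcal I(P)$ with $x>0$, and it has no others. The position of this mass determines $x$, and its size then determines $y$. So $P$ and $Q$ have the same intervals with $x>0$.

Each distribution has at most one further interval $(0,y)$, where we take $y=0$ if there is none. After subtracting the common intervals from (1), we are left with $y^n(\log n-1+\frac1n)$. This determines $y$ for any $n\ge2$ in $A$. □

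Part (b) does not follow from the converse of Müntz's theorem. That result supplies a signed measure with vanishing moments, but the measure need not have the form $\mu_P-\mu_Q$. Instead we start with two different distributions and repeatedly add atoms above the existing ones, doubling the range of matched sample sizes each time. Stage $k$ uses probability mass $O\left(2^{-k}(|A\cap[1,2^k]|+k)\right)$, and this bound is summable exactly when $\sum_{n\in A}\frac1n<\infty$. The construction is in Appendix A.

## 4 The truncated case

With finitely many KL divergences, we can test $\mu_P$ only against polynomials of bounded degree. This is still enough to locate its larger point masses.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $\eta=C\frac{\log N}N$, and suppose that*

$$|D_n(P)-D_n(Q)|\le7^{-N}\qquad\text{for }n=1,\dots,N.$$

*Then for every $(x,y)\in\mathcal I(P)$ with $x(y-x)>\eta$, there is $(x',y')\in\mathcal I(Q)$ with*

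$$|x-x'|\le\eta\qquad\text{and}\qquad|y-y'|\le\frac\eta x.$$

Thus above any fixed positive percentile, every atom of mass $\gg\frac{\log N}N$ has its mass and percentile determined to within $O(\frac{\log N}N)$, however many other atoms there are. The proof is in Appendix B. The next result shows that the rate cannot be improved beyond $\frac1N$. We do not know whether the logarithm can be removed.

**Proposition 3.** *For every $N\ge2$ there are finitely supported $P$ and $Q$ with*

$$D_n(P)=D_n(Q)\ \text{ for }n\le N,\qquad|D_n(P)-D_n(Q)|\le2^{-n}\log n\ \text{ for }n>N,$$

*for which the conclusion of Theorem 2 fails with $\eta=\frac1{32(N+1)}$.*

*Proof.* Put $d=\frac1{4(N+1)}$. For $v$ on the boundary of $[-1,1]^N$, let $P^v$ have the percentile intervals obtained by cutting $(0,1)$ at $\frac14$, at $\frac12$, and at $\frac14+(j+\frac{v_j}4)d$ for $j=1,\dots,N$. The map $v\mapsto(D_2(P^v),\dots,D_N(P^v))$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at some $v$ and $-v$. Let $P=P^v$ and $Q=P^{-v}$.

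Choose $j$ with $|v_j|=1$. The interval $(x,y)$ of $P$ that starts at the corresponding cut has $x>\frac14$ and $y-x\ge\frac d2$. Every endpoint of $Q$ is at distance at least $\frac d2$ from $x$, so the conclusion fails with $\eta=\frac d8$.

Finally, the two distributions share the interval $(\frac12,1)$. By the scaling property of $e_n$, the other intervals of either one contribute between $0$ and $2^{-n}\log n$ to (1). □

In particular, reaching resolution of order $\frac1N$ can require exponentially small errors, even if every $n$ is available. Theorem 1 should therefore not be read as a practical method for extracting probabilities from noisy KL estimates.

## 5 The finitely supported case

For distributions with bounded support size, finitely many values give exact recovery. The dimension count below follows the idea of Sontag [2002]. It does not give the sample sizes explicitly.

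**Theorem 3.** *Let $k\ge2$. Every infinite set of positive integers contains $2k-1$ sample sizes whose KL divergences distinguish all inequivalent distributions on at most $k$ points. No set of $k-2$ sample sizes does so.*

*Proof.* The equivalence classes are the probability vectors with at most $k$ entries, all positive. They form a union of open simplices, of dimension $k-1$. By invariance of domain, this space has no continuous injection into $\mathbb R^{k-2}$, which proves the second claim.

For the first, extend $D_n$ to real $s>1$ using (1) and (2). The function $D_s(P)$ is analytic in $s$ and definable in the real exponential field, which is o-minimal [Wilkie, 1996]. We use two standard properties [van den Dries, 1998]. A definable subset of $\mathbb R$ is finite or contains an interval. The set of points over which a definable set has $d$-dimensional fibres is definable, and if it has dimension $b$, then those fibres together have dimension $b+d$.

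Let $B$ be a nonempty definable set of inequivalent pairs, and let

$$Z=\{((P,Q),s)\in B\times(1,\infty):D_s(P)=D_s(Q)\}.$$

By Theorem 1(a) and analyticity, the fibre over each pair contains no interval, so it is finite. Hence $\dim Z\le\dim B$. It follows that the fibre $Z_s$ has dimension less than $\dim B$ for all but finitely many $s$. Choose such an $s$ from the given set of integers, and replace $B$ by $Z_s$. The set of all inequivalent pairs has dimension $2k-2$, so no pairs remain after at most $2k-1$ steps. □

In language modeling, the reported KL divergence is usually an average over prompts. Suppose that there are finitely many prompts, with probabilities $\pi_i$ and finitely supported score distributions $P_i$. Give each interval $I$ the weight

$$W(I)=\sum_{i:\,I\in\mathcal I(P_i)}\pi_i.$$

By (1), the average KL divergence depends only on $W$. Averaging loses nothing else.

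**Proposition 4.** *If $\sum_{n\in A}\frac1n=\infty$, then two such collections of prompts have the same average KL divergence for all $n\in A$ if and only if they have the same weights $W$.*

*Proof.* Suppose that the averages agree, and let $w$ be the difference of the weights. As in Theorem 1(a), we have $\sum w(x,y)\mu_{x,y}=0$. Hence the finite sum $\sum w(x,y)e_s(x,y)$ vanishes for $s\ge1$. By analytic continuation of (2), it vanishes for $\operatorname{Re}s>0$.

Suppose that some interval with $x>0$ has $w(x,y)\ne0$, and let $\ell$ be the largest value of $\log(y/x)$ among these intervals. All terms of the sum extend holomorphically to a neighborhood of $s_0=2\pi i/\ell$, except for

$$-\log\varphi(s\ell)\cdot(1-e^{-s\ell})\sum_{\log(y/x)=\ell}w(x,y)\,y^s.$$

The last sum is not identically zero, because its values of $y$ are distinct. So $\log\varphi(s\ell)$ extends meromorphically to $s_0$. This is impossible, since its derivative has a simple pole there.

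Only intervals $(0,y)$ remain. For these, (2) gives $\sum w(0,y)y^s=0$ for all $s>1$, and so $w=0$. □

## A Proof for sparse sets of sample sizes

We alternate between cancelling the discrepancy at small $n$ exactly and letting the discrepancy at larger $n$ decay. This scheme is borrowed from the method of Lebeau and Robbiano [1995] for controlling the heat equation. Our controls are splittings of atoms, whose effect is described by the first lemma.

**Lemma 1.** *There are constants $0<c\le\frac1{100}$ and $R\ge1$, and functions $w(z,h)$ and $r(z,h,\theta)$, with the following properties. The functions are real at real arguments and holomorphic near the polydisc $|z|,|h|,|\theta|\le3c$, on which*

$$|w(z,h)|\ge\tfrac1{10}|z|\,|z-h|^2\qquad\text{and}\qquad|r(z,h,\theta)|\le R.$$

*If $h>0$, $z=nh\le c$ and $0\le\theta\le c$, then splitting the interval $(ye^{-h},y)$ at $ye^{-\theta h}$ decreases the sum in (1) by*

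$$y^n\,w(z,h)\left(\theta+\theta^2r(z,h,\theta)\right).$$

*Proof.* Let $\beta(z)=\varphi(\theta z)/\varphi(z)$. The upper piece receives a fraction $\theta\beta(z)$ of the interval's mass under $nu^{n-1}\,\mathrm du$, and a fraction $\theta\beta(h)$ under $\mathrm du$. By the chain rule for KL divergence, the decrease is $y^n(1-e^{-z})$ times

$$\theta\beta(z)\log\frac{\beta(z)}{\beta(h)}+(1-\theta\beta(z))\log\frac{1-\theta\beta(z)}{1-\theta\beta(h)}.$$

This expression is holomorphic in $(z,h,\theta)$ near the origin. It vanishes when $\theta=0$, and both it and its $z$-derivative vanish when $z=h$. So it equals $\theta(z-h)^2M(z,h,\theta)$ with $M$ holomorphic.

Its $\theta$-derivative at $\theta=0$ is $\beta(z)\log\frac{\beta(z)}{\beta(h)}-\beta(z)+\beta(h)$, where now $\beta(z)=1+\frac z2+O(z^2)$. Hence $M(0,0,0)=\frac18$. The lemma follows for sufficiently small $c$, with

$$w=(1-e^{-z})(z-h)^2M(z,h,0),\qquad r=\frac1\theta\left(\frac{M(z,h,\theta)}{M(z,h,0)}-1\right).\qquad\square$$

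The second lemma bounds the cost of interpolation, regardless of how closely the nodes are spaced. Let $z_1,\dots,z_N\in(0,c]$ be distinct. For $v\in\mathbb R^N$, let $Tv=(a_0,\dots,a_{N-1})$ be the solution of the Vandermonde system

$$\sum_{j=0}^{N-1}a_je^{-jz_i}=v_i\qquad(i=1,\dots,N).$$

Let $\Gamma_\alpha$ be the rectangle $\{\alpha\le\operatorname{Re}z\le2c,\ |\operatorname{Im}z|\le c\}$, and put $B=128/c$.

**Lemma 2.** *Let $f$ be holomorphic near a rectangle $\Gamma$. Then $\|Tv\|_1\le B^N\sup_\Gamma|f|$ in each of the following cases:*

*(i) $\Gamma=\Gamma_{-c}$, and $v_i=f(z_i)$ for all $i$.*

*(ii) $\Gamma=\Gamma_{c/4}$, $v_i=f(z_i)$ whenever $z_i\ge c/4$, and $v_i=0$ whenever $z_i\le c/2$.*

*Proof.* In case (i), let $\alpha=-c$. In case (ii), choose $\alpha\in[c/4,c/2]$ with $\prod_i|\alpha-z_i|\ge(c/16)^N$. This is possible by Chebyshev's bound: a monic polynomial of degree $N$ has supremum norm at least $2(\lambda/4)^N$ on an interval of length $\lambda$.

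In both cases, $\prod_i|z-z_i|\ge(c/16)^N$ on $\partial\Gamma_\alpha$. This holds on the left side because the nodes are real, and on the other sides because each factor is at least $c$. On the disc $|z|\le3c$ we have $|e^{-z}-e^{-z_i}|\ge\frac12|z-z_i|$. So the polynomial $\omega(\zeta)=\prod_i(\zeta-e^{-z_i})$ satisfies $|\omega(e^{-z})|\ge(c/32)^N$ on $\partial\Gamma_\alpha$.

Consider Hermite's integral

$$q(\zeta)=\frac1{2\pi i}\oint_{\partial\Gamma_\alpha}\frac{f(z)}{\omega(e^{-z})}\cdot\frac{\omega(e^{-z})-\omega(\zeta)}{e^{-z}-\zeta}\,(-e^{-z})\,\mathrm dz.$$

This is a polynomial of degree less than $N$. By the residue theorem, $q(e^{-z_i})$ equals $f(z_i)$ if $z_i>\alpha$ and $0$ if $z_i<\alpha$. In either case it equals $v_i$, so the coefficient vector of $q$ is $Tv$.

The difference quotient in the integrand equals

$$\sum_i\prod_{j<i}(e^{-z}-e^{-z_j})\prod_{j>i}(\zeta-e^{-z_j}),$$

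whose coefficients in $\zeta$ have absolute sum at most $N2^{N-1}\le4^N$. The contour has length at most $10c$, and the bound follows. □

*Proof of Theorem 1(b).* We may assume that $1\notin A$ and $2\in A$. Put $N_k=|A\cap[1,2^k]|$ and $h_k=c2^{-k}$. Since $\sum_kN_k2^{-k}\le2\sum_{n\in A}\frac1n<\infty$, the numbers

$$u_k=\exp\left(-L\sum_{j>k}(N_j+j)h_j\right)\qquad(k\ge2)$$

are positive and increase to $1$. Here $L\ge1$ is an absolute constant to be chosen below.

For a finite set $K\subset[0,1]$ containing $0$, let $E_K(s)$ be the sum of $e_s(x,y)$ over consecutive points $x<y$ of $K$. By Proposition 2, this extends holomorphically to $\operatorname{Re}s>1$, with

$$|E_K(s)|\le27\,|s|\,(\max K)^{\operatorname{Re}s}. \tag{5}$$

We construct finite sets $K_k,K_k'\subset[0,u_k]$, each containing $0$ and $u_k$, such that

$$E_{K_k}(n)=E_{K_k'}(n)\qquad\text{for all }n\in A\cap[1,2^k]. \tag{6}$$

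For $k=2$, take the sets of endpoints of the two distributions in Proposition 3 with $N=4$, scaled by $u_2$. These sets are different. Each later stage $k$ will only add points in $(u_{k-1},u_k]$.

Let $k\ge3$, and write $N=N_k$, $h=h_k$ and $\Delta=E_{K_{k-1}}-E_{K_{k-1}'}$. First add the points $y_j=u_ke^{-jh}$ for $j=0,\dots,N$ to both sets. These all exceed $u_{k-1}$, and adding them leaves the difference $\Delta$ unchanged.

Next let $a=(a_0,\dots,a_{N-1})$ be a real vector with

$$\|a\|_1\le\delta:=\frac c{2R(eB)^N}.$$

Insert the point $y_je^{-|a_j|h}$ into the first set if $a_j>0$, and into the second set if $a_j<0$. Let $n_1,\dots,n_N$ be the elements of $A\cap[1,2^k]$, and put $z_i=n_ih\in(h,c]$. By Lemma 1, condition (6) becomes

$$\sum_ja_je^{-jz_i}+f_a(z_i)=v_i\qquad(i=1,\dots,N), \tag{7}$$

where

$$f_a(z)=\sum_ja_j|a_j|\,e^{-jz}\,r(z,h,|a_j|),\qquad v_i=\frac{\Delta(n_i)\,u_k^{-n_i}}{w(z_i,h)}.$$

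We first bound the nonlinear term. On $\Gamma_{-c}$ we have $|f_a|\le Re^N\delta^2$, so Lemma 2(i) gives

$$\left\|T\left(f_a(z_i)\right)_i\right\|_1\le R(eB)^N\delta^2\le\frac\delta2.$$

To bound $Tv$, note that $v_i=0$ whenever $z_i\le c/2$, by the previous stage. So Lemma 2(ii) applies with

$$f(z)=\frac{\Delta(z/h)\,u_k^{-z/h}}{w(z,h)}.$$

On $\Gamma_{c/4}$ we have $\operatorname{Re}(z/h)\ge2^{k-2}\ge2$ and $|z/h|\le3\cdot2^k$. Since $h\le c/8$, the function $|w(z,h)|$ is bounded below there by a positive absolute constant. Therefore (5) gives

$$\|Tv\|_1\le CB^N2^k\left(\frac{u_{k-1}}{u_k}\right)^{2^{k-2}}=CB^N2^ke^{-cL(N+k)/4},$$

where $C$ is absolute and independent of $L$. Choose $L$ so large that the right-hand side is at most $\delta/2$ for all $N\ge1$ and $k\ge3$.

The continuous map $a\mapsto Tv-T(f_a(z_i))_i$ now sends the ball $\|a\|_1\le\delta$ into itself. By Brouwer's theorem it has a fixed point. This solves (7) and completes stage $k$.

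The unions $\bigcup_kK_k$ and $\bigcup_kK_k'$ are increasing sequences that start at $0$ and tend to $1$. They are therefore the cumulative probabilities of distributions $P$ and $Q$ over $\mathbb N$. These are inequivalent, because their percentile intervals differ below $u_2$. By (1), we have $E_{K_k}(n)\to\varepsilon_n(P)$ and $E_{K_k'}(n)\to\varepsilon_n(Q)$. So (6) gives $D_n(P)=D_n(Q)$ for every $n\in A$. □

## B Proof for the truncated case

Throughout, $C$ denotes an absolute constant that may change from line to line. Let $g_P=\sum_{(x,y)\in\mathcal I(P)}g_{x,y}$ be the density of the absolutely continuous part of $\mu_P$. We first show that it is too spread out to imitate a point mass.

**Lemma 3.** *For any interval $J$ of length $0<\lambda\le1$, we have $\int_J|g_P|\le C\lambda\log(2/\lambda)$.*

*Proof.* Let $J'$ be the concentric interval of length $3\lambda$. By Proposition 2, the percentile intervals contained in $J'$ contribute at most $81\lambda$.

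If $(x,y)$ is disjoint from $J'$, and $u\in J\cap[0,1]$ is at distance $d$ from it, then (3) gives

$$|g_{x,y}(u)|\le4H\left(\frac d{y-x}\right)\le8\log\left(1+\frac{y-x}d\right)=8\int_x^y\frac{\mathrm dv}{|v-u|}.$$

The sum of these bounds is at most $16\log(1/\lambda)$ at each such $u$.

At most two percentile intervals remain. By (3) and $y-x\le1$, each contributes at most $4\int_{-\lambda/2}^{\lambda/2}H\le C\lambda\log(2/\lambda)$. □

*Proof of Theorem 2.* We may assume that $N$ is large, since the statement is vacuous when $\eta\ge1$. Let $L=\lceil\log N\rceil$ and $\rho=8eL/N$. Choose odd integers $m\in[\frac N8,\frac N4]$ and $m'\in[\frac N{8L},\frac N{4L}]$.

For odd $j$, the function $S_j(v)=\frac{\sin(j\arcsin v)}{jv}$ is a polynomial of degree $j-1$. It satisfies $S_j(0)=1$ and $|S_j(v)|\le\min(1,\frac1{j|v|})$ on $[-1,1]$. Given $(x,y)\in\mathcal I(P)$ with $x>0$, we use the Jackson-type kernel

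$$\psi(u)=S_m(u-x)^2\,S_{m'}(u-x)^{2L}.$$

It has degree less than $N$, and $\psi(x)=1$. For $u\in[0,1]$,

$$0\le\psi(u)\le\min\left(1,\frac1{m^2(u-x)^2}\right),\qquad\psi(u)\le N^{-2}\ \text{ if }|u-x|\ge\rho.$$

By Bernstein's growth inequality, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^d$ on the ellipse $|z|+|z-1|\le3$. This ellipse contains the unit disc, so every coefficient of $\psi$ is at most $6^N$ in absolute value. By (4),

$$\left|\int\psi\,\mathrm d(\mu_P-\mu_Q)\right|\le N(6/7)^N\le C\rho.$$

Cutting the line into intervals of length $1/m$ and applying Lemma 3 gives $\int\psi\,(|g_P|+|g_Q|)\le C\rho$. The point masses of each measure are positive and have sum at most $1$. Hence

$$x\log\frac yx\le\sum_{\substack{(x',y')\in\mathcal I(Q)\\|x'-x|<\rho}}\psi(x')\,x'\log\frac{y'}{x'}+C\rho. \tag{8}$$

We claim that there is an absolute constant $C_1\ge1$ such that, if $v\ge x+\rho$ and every interval in this sum has $y'\le v$, then

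$$y-v\le\frac{C_1\rho}x. \tag{9}$$

We may suppose that $v<y$. Write each term of the sum as $\int_{x'}^{y'}\frac{\psi(x')x'}u\,\mathrm du$. The integrand is at most $1$. It is also at most $(x+\frac1m)/u$, because $\psi(x')|x'-x|\le\frac1m$. The intervals are disjoint and lie in $(x-\rho,v)$, so the sum is at most

$$2\rho+\left(x+\frac1m\right)\log\frac v{x+\rho}\le x\log\frac vx+C\rho.$$

Thus (8) gives $x\log(y/v)\le C\rho$. Since $\log(y/v)\ge y-v$, this proves (9).

Now suppose that $x(y-x)>2C_1\rho$. In particular, $x>2\rho$ and $y-x>2\rho$. If every interval in (8) had $y'\le x+\rho$, then (9) with $v=x+\rho$ would give $x(y-x)\le(C_1+1)\rho$, a contradiction. So one of them, say $(x',y')$, contains $x+\rho$. It is the rightmost interval in the sum, so (9) with $v=y'$ gives $y-y'\le C_1\rho/x$.

Finally, exchange the roles of $P$ and $Q$, and apply (9) to $(x',y')$ with $v=y$. This is allowed because $y\ge x'+\rho$, and every interval of $P$ that starts before $y$ ends by $y$. We obtain

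$$y'-y\le\frac{C_1\rho}{x'}\le\frac{2C_1\rho}x.$$

Since $|x-x'|<\rho$, the theorem holds for any $\eta\ge2C_1\rho$. □
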